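# ESTIMATING PARTIAL $L_q$ MEDIANS WITH A ROUGH RANDOM COMPONENT: HOW FAR THE CURSE OF FRACTIONALITY CAN BE LIFTED

Claude

*Autonomous unpublished manuscript*

We find the best rate for estimating the partial $L_q$ median, $1\le q<\frac32$, of a periodic regression function observed in Gaussian white noise. The function is the sum of an arbitrary $r$-smooth part and an unobserved Gaussian additive component with known law and Hurst index $H$. Risk is averaged over this component and maximized over the smooth part. With $\kappa=H(3-2q)$, the optimal exponent is $\min\{\frac r{2r+1},\frac{2r+1-\kappa}{4r+4},\frac{2H+1-\kappa}{4H+2}\}$. Thus the one-dimensional rate is attainable without additivity if $\kappa<1/(2r+1)$ and unattainable if $\kappa>1/(2r+1)$. We assume $r>\frac32$, and with three or more covariates the upper bound needs more smoothness. For $q=1$ both bounds refer to the event that the density at the median is bounded away from zero.

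## 1. INTRODUCTION

A regression function $m$ of $d$ variables is usually reported one variable at a time. The standard summary is the partial mean of Newey (1994) and Linton and Nielsen (1995), which fixes $x_1$ and averages over the other covariates. If $m$ has $r$ derivatives, with $r$ large enough relative to $d$, the partial mean can be estimated at the one-dimensional rate $n^{-r/(2r+1)}$ whether or not $m$ is additive. Linton (2001) replaced the average by the partial $L_q$ median

$$\tau=\arg\min_t\int|m(x_1,x_{-1})-t|^q\,dP(x_{-1}).\tag{1}$$

He applied (1) to an unrestricted kernel estimator of an additive $m$. The one-dimensional rate survives for $q>\frac32$, but for $q\le\frac32$ his rate is $n^{-r/(2r+4-2q)}$, up to a logarithm. This is the curse of fractionality. It arises because $\tau$ is driven by the values of $m$ near the level set $\{m=\tau\}$, which his Assumption B1 requires to be regular.

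If additivity is imposed in estimation, the components of a conditional median can be recovered at the one-dimensional rate (Horowitz and Lee, 2005). If it is not imposed, the two-dimensional rate for $q=1$ cannot be beaten over smooth functions.¹ This agrees with the minimax theory of Chen and Gao (2026), in which the effective dimension of an integral over a regular submanifold is its codimension. Regular level sets also underlie the work of Chernozhukov, Fernández-Val, and Luo (2018) on sorted effects. We know of no corresponding minimax theory for (1) when the level set is an unknown fractal.

In this paper we show that roughness can remove the curse, and we determine when it does. We take

$$m(x)=u(x_1,\ldots,x_d)+B(x_2),\tag{2}$$

where $u$ is any periodic function of smoothness $r$ and $B$ is an unobserved Gaussian process of known law, locally like fractional Brownian motion with index $H\in(0,1)$. The function $u$ is fixed before $B$ is drawn, and $m$ is observed in white noise. Put

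$$\kappa=H(3-2q),\qquad\beta=\min\left\{\frac r{2r+1},\ \frac{2r+1-\kappa}{4r+4},\ \frac{2H+1-\kappa}{4H+2}\right\}.\tag{3}$$

For $1\le q<\frac32$ and $r>\frac32$, no estimator converges faster than $n^{-\beta}$. An explicit estimator attains this rate, apart from a logarithm when $\kappa=1/(2r+1)$, provided $r$ is large enough when $d\ge3$. For $q=1$ we retain, as an event, Linton's requirement of a positive density at the median. On that event one component with $H<1/(2r+1)$ makes the partial median as easy, in rate, as the partial mean.

Several ingredients are borrowed. That irregular paths have regular occupation densities is classical (Berman, 1973; Geman and Horowitz, 1980), and Catellier and Gubinelli (2016) use this smoothing to regularize differential equations. Ngo and Ogawa (2011) and Altmeyer (2021) approximate occupation functionals from noiseless discrete samples, and Ivanovs and Podolskij (2022) do so by conditional expectation. The third exponent in (3) is a counterpart of such rates for noisy data. Those problems have no unknown multivariate $u$, which is the source of the other two exponents and of the threshold.

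## 2. ESTIMATION

Let $\mathbb T=\mathbb R/\mathbb Z$ and $d\ge2$. Write $x=(x_1,z,y)$ with $z\in\mathbb T$ and $y\in\mathbb T^{d-2}$, where $y$ is absent if $d=2$. We observe

$$dY(x)=\{u(x)+B(z)\}\,dx+n^{-1/2}dW(x),\qquad x\in\mathbb T^d,\tag{4}$$

where $W$ is standard white noise independent of $B$. With $e_k(z)=e^{2\pi ikz}$, the centered stationary Gaussian process $B$ has the periodic Matérn covariance

$$R(z)=\sum_{k\in\mathbb Z}\lambda_ke_k(z),\qquad\lambda_k=(1+4\pi^2k^2)^{-H-1/2}.\tag{5}$$

For a continuous function $v$ on $\mathbb T^{d-1}$, let $\tau(v)$ be the unique minimizer of $\int|v-t|^q$. This functional is monotone and commutes with the addition of constants, so it is 1-Lipschitz in the supremum norm. Our target is $\tau=\tau(m_0)$, where $m_0(z,y)=m(0,z,y)$.

Let $\psi(t)=\operatorname{sign}(t)|t|^{q-1}$ and

$$G_v(t)=\int\psi(v-t),\qquad S(v)=-G_v'(\tau(v)).$$

The slope $S=S(m_0)$ exists almost surely by Lemma 1 in the Appendix. For $q=1$ it is twice the density of $m_0$ at its median.

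Divide the frequencies into bands $\mathcal B_0=\{0\}$ and $\mathcal B_j=\{k:2^{j-1}\le|k|<2^j\}$ for $j\ge1$. Define $J$ by $2^J\le n^{1/(2r+2)}<2^{J+1}$, and put $h_j=(2^j/n)^{1/(2r+1)}$. Let $K$ be a smooth kernel supported in $(-\frac12,\frac12)$, with integral one and vanishing moments of orders $1,\ldots,\lfloor r\rfloor$. Write $K_h=h^{-1}K(\cdot/h)$, taking products for vector arguments. Define

$$\bar Y_k=\int e_{-k}(z')\,dY(x'),\qquad \hat Y_k(y)=\int K_{h_j}(x_1')K_{h_0}(y-y')e_{-k}(z')\,dY(x')\quad(k\in\mathcal B_j).$$

With $\omega_k=n\lambda_k/(1+n\lambda_k)$, the pilot estimator is

$$\hat m(z,y)=\sum_k\omega_k\bar Y_ke_k(z)+\sum_{|k|<2^J}\{\hat Y_k(y)-\bar Y_k\}e_k(z).\tag{6}$$

The first sum is a Wiener filter for the rough component. The second does not involve $B$.

Finally, let $\psi_\sigma$ be the convolution of $\psi$ with the $N(0,\sigma^2)$ density, and put $\sigma_n^2=\sum_k\lambda_k/(1+n\lambda_k)$. Our estimator $\hat\tau$ is the unique zero of

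$$\hat G(t)=\int\psi_{\sigma_n}(\hat m(z,y)-t)\,dz\,dy.\tag{7}$$

It differs from Linton's procedure in that the bandwidth depends on the frequency and the score is averaged over the unresolved part of $B$.

## 3. ASYMPTOTICS

We write $\Pr_u$ for the joint law of $(B,Y)$.

### 3.1. Rate of Convergence

**Assumption A.**

(a) The data follow (4) and (5), with $0<H<1$, and $1\le q<\frac32$.

(b) The function $u$ lies in the Hölder ball $\mathcal U$ of order $r>\frac32$ and radius $L>0$ on $\mathbb T^d$. That is, its derivatives up to order $\lceil r\rceil-1$ are bounded by $L$, and those of the highest order are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $L$.

**Assumption B.** Either $d=2$, or $r>(d-1)\max\{1,\frac12+H/(1-\kappa)\}$.

We do not require $u$ to be additive or to have a nonvanishing gradient. Assumption B controls a nonlinear remainder. For $q=1$ and $H\le\frac13$ it reduces to $r>d-1$, the usual condition for partial means.

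THEOREM 1. *Suppose that Assumptions A and B hold. Let $\delta_n=n^{-\beta}$ if $\kappa\ne1/(2r+1)$ and $\delta_n=n^{-\beta}\log n$ otherwise. Then for every $\eta>0$,*

$$\lim_{\Lambda\to\infty}\ \limsup_{n\to\infty}\ \sup_{u\in\mathcal U}\ \Pr{}_u\big(|\hat\tau-\tau|>\Lambda\delta_n,\ S\ge\eta\big)=0.$$

*If $q>1$, the restriction $S\ge\eta$ can be omitted.*

The key step is that, in mean square over $B$, the criterion $G_{m_0}(t)$ responds to a perturbation of frequency $k$ by only $O(|k|^{-(1-\kappa)/2})$ times its size.

### 3.2. Lower Bound

THEOREM 2. *Suppose that Assumption A holds. There are $c,\eta>0$ such that for all large $n$,*

$$\inf_{\tilde\tau}\ \sup_{u\in\mathcal U}\ \Pr{}_u\big(|\tilde\tau-\tau|\ge cn^{-\beta},\ S\ge\eta\big)\ge c,$$

*where the infimum is over all estimators based on $Y$.*

The second exponent in (3) exceeds the first exactly when $\kappa<1/(2r+1)$, and then the third does too. Hence, in the sense of the two theorems, the one-dimensional rate is attainable if

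$$q>\frac32-\frac1{2H(2r+1)}\tag{8}$$

and unattainable if the inequality is reversed.

All three regimes occur. For $q=1$ and $d=r=2$,

$$\beta=\begin{cases}2/5,&H\le1/5,\\(5-H)/12,&1/5\le H\le1/2,\\(1+H)/(4H+2),&H\ge1/2.\end{cases}$$

Each value exceeds the exponent $\frac13$ that limits the problem without $B$. There is no paradox, because adding $B$ changes the target as well as the data.

## 4. CONCLUSION

In model (4), an unobserved rough component can lift the curse of fractionality completely, and (8) marks the boundary. The exponent is exact under Assumptions A and B, with a logarithmic gap only on that boundary. We have not treated random designs, an unknown law of $B$, or a smooth part chosen with knowledge of $B$. For $q=1$, Theorem 2 shows that the event $\{S\ge\eta\}$ is not vacuous, but we do not claim that $S>0$ almost surely.

## NOTE

1. Remove $B$ from (4), let $r>1$, and take $u=c\sin2\pi z$. Add smooth bumps of width $h$ in $(x_1,z)$, with flat tops of height $c'h^r$, at $(0,0)$ and $(0,\frac12)$. The partial median moves by $c'h^r$, whereas the Kullback–Leibler divergence is $O(nh^{2r+2})$. Now take $h=n^{-1/(2r+2)}$.

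## APPENDIX

Constants $c,C$ do not depend on $n$ or on $u\in\mathcal U$. We write $\|\cdot\|$ for the $L_2$ norm, $|z-z'|$ for distance on the circle, and $P_j$ for projection on the frequencies $\mathcal B_j$ in $z$. Put $\gamma=(1-\kappa)/2$ and $\ell=n^{-1/(2H+1)}$. Then $0<\kappa<1$, $\sigma_n\asymp\ell^H$, $h_J\asymp2^{-J}$, and

$$n^{-\beta}\asymp h_0^r+2^{-J(r+\gamma)}+\ell^{H+\gamma}.$$

We use two standard Cameron–Martin facts (Bogachev, 1998, Ch. 2). Let $X$ be a continuous centered stationary Gaussian process on $\mathbb T$ with spectrum $(\mu_k)$. Let $v\neq0$ have Fourier coefficients satisfying $\|v\|_\mu^2=\sum|v_k|^2/\mu_k<\infty$.

**(CM1)** We can write $X=X^\circ+\xi v$, where $\xi\sim N(0,\|v\|_\mu^{-2})$ is independent of $X^\circ$.

**(CM2)** The laws of $X$ and $X+v$ are within $\|v\|_\mu$ in total variation.

The gamma integral and Poisson summation give

$$R(z)=C\sum_{l\in\mathbb Z}\int_0^\infty t^{H-1}e^{-t-(z+l)^2/4t}\,dt.$$

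The derivative of the $l$th term is bounded by $C|x|^{2H-1}e^{-|x|/2}$, where $x=z+l\in\mathbb R$. Hence

$$R>0,\qquad|R'(z)|\le C|z|^{2H-1},\qquad E\{B(z)-B(z')\}^2\le C|z-z'|^{2H}.\tag{A.1}$$

For $0<h\le1$ we have $\lambda_k^{-1}\le Ch^{-1-2H}\{1+(hk)^4\}$, so

$$\|v\|_\lambda^2\le Ch^{-1-2H}\big(\|v\|^2+h^4\|v''\|^2\big).\tag{A.2}$$

Take a smooth bump $v$ that equals one at $z$ and vanishes at distance at least $h$ from $z$, with $\|v\|_\lambda^2\le Ch^{-2H}$. If all $|z_i-z|\ge h$, the Cauchy–Schwarz inequality gives $1=v(z)-\sum a_iv(z_i)\le\|v\|_\lambda\operatorname{var}\{B(z)-\sum a_iB(z_i)\}^{1/2}$. Thus

$$\operatorname{var}\{B(z)\mid B(z_1),\ldots,B(z_p)\}\ge c\min_i|z-z_i|^{2H}.\tag{A.3}$$

Fix a small $\epsilon>0$. Let $\mathcal G_M$ be the set of continuous $v$ on $\mathbb T^{d-1}$ with $\|v\|_\infty\le M$ and the following property. For every arc $I$, including $\mathbb T$, the image under $v$ of Lebesgue measure on $I\times\mathbb T^{d-2}$ has a density $f_I$ with

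$$f_I(t)\le M|I|^\epsilon,\qquad|f_I(t)-f_I(t')|\le M|t-t'|^\epsilon.$$

For such $v$, the function $G_I(t)=\int_{I\times\mathbb T^{d-2}}\psi(v-t)$ is continuously differentiable. Indeed, $S_I=-G_I'$ equals $2f_I$ if $q=1$ and $(q-1)\int|s|^{q-2}f_I(\cdot+s)\,ds$ if $q>1$. Consequently

$$S_I(t)\le C_M|I|^\epsilon,\qquad|S_I(t)-S_I(t')|\le C_M|t-t'|^\epsilon\qquad(|t|,|t'|\le M+1).\tag{A.4}$$

The first lemma is the argument of Berman (1973) and Pitt (1978). We include it to show uniformity in $u$.

LEMMA 1. *If $\epsilon$ is small enough, $\inf_{u\in\mathcal U}\Pr_u(m_0\in\mathcal G_M)\to1$ as $M\to\infty$.*

**Proof.** Let $f_I^\sigma$ be the occupation measure of $m_0$ on $I\times\mathbb T^{d-2}$ convolved with $N(0,\sigma^2)$, where $|I|\le\frac12$. Choose $\nu\in(0,1)$ with $H(1+2\nu)<1$, and let $p$ be even. Minkowski's inequality in $y$ and Fourier inversion give

$$E\{f_I^\sigma(t)-f_I^\sigma(t')\}^p\le C|t-t'|^{p\nu}\int_{I^p}\int_{\mathbb R^p}\prod_i|s_i|^\nu e^{-Q/2}\,ds\,dz,$$

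where $Q=\operatorname{var}\sum s_iB(z_i)$. The function $u$ contributes only a factor of modulus one.

Order the $z_i$, with gaps $g_2,\ldots,g_p$. By (A.3), $Q\ge cs_i^2\min_{l\ne i}|z_i-z_l|^{2H}$ for each $i$. Each gap is the nearest-neighbor distance of at most two points, so $\prod|s_i|^\nu e^{-Q/4}\le C\prod g_i^{-2H\nu}$. The covariance determinant is at least $c\prod g_i^{2H}$, so $\int e^{-Q/4}ds\le C\prod g_i^{-H}$. The double integral is therefore bounded. The same calculation with $\nu=0$ gives $Ef_I^\sigma(t)^p\le C|I|^{p(1-H)}$.

For large $p$, Kolmogorov's criterion bounds the expected $\epsilon$-Hölder norm of $(t,z)\mapsto f^\sigma_{[0,z]}(t)$ on each compact rectangle, uniformly in $\sigma$ and $u$. Let $\sigma\to0$, using Fatou's lemma and the Arzelà–Ascoli theorem. The result follows because $\|m_0\|_\infty\le L+\|B\|_\infty$. ∎

LEMMA 2. *Let $\chi$ be a fixed smooth function and $a$ a nonrandom real Lipschitz function on $\mathbb T$. The following bounds hold uniformly in $\sigma>0$.*

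*(a) If $v\in L_2(\mathbb T)$, possibly complex, satisfies $P_jv=v$, then*

$$E\Big|\int\chi\,\psi_\sigma'(B+a)\,v\Big|^2\le C(1+\operatorname{Lip}a)\,2^{-2j\gamma}\|v\|^2.$$

*(b) If $0\le\alpha\le1$, $\kappa+2\alpha H<1$, and $v$ is real and bounded, then*

$$E\Big(\int\chi\,\{\psi_\sigma(B+a+v)-\psi_\sigma(B+a)-v\psi_\sigma'(B+a)\}\Big)^2\le C\int|v|^{2+2\alpha}.$$

**Proof.** We have $\psi_\sigma'(t)=c_q\int|s|^{1-q}e^{-\sigma^2s^2/2}e^{ist}ds$. Put $\varrho=|z-z'|$ and $Q=\operatorname{var}\{sB(z)+s'B(z')\}$. Since $R>0$ and, by (A.3), $R(0)-R(z-z')\ge c\varrho^{2H}$,

$$Q\ge c\{(s+s')^2+\varrho^{2H}(s^2+s'^2)\}.$$

For fixed $\alpha,\alpha'\ge0$, it follows that $|s|^\alpha|s'|^{\alpha'}e^{-Q/4}\le C\varrho^{-H(\alpha+\alpha')}$. Also $|ss'|^{1-q}\le|s|^{2-2q}+|s'|^{2-2q}$, and $2-2q>-1$. Hence

$$\iint|s|^{1-q+\alpha}|s'|^{1-q+\alpha'}e^{-Q/2}\,ds\,ds'\le C\varrho^{-\kappa-H(\alpha+\alpha')}.\tag{A.5}$$

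(a) The expectation equals $\iint\Gamma(z,z')v(z)\overline{v(z')}$, where

$$\Gamma(z,z')=c_q^2\chi(z)\chi(z')\iint|ss'|^{1-q}e^{-\sigma^2(s^2+s'^2)/2}e^{i\{sa(z)+s'a(z')\}}e^{-Q/2}\,ds\,ds'.$$

Differentiating the integrand in $z$ produces the factor $isa'(z)-ss'R'(z-z')$. By (A.1) and (A.5),

$$|\Gamma|\le C\varrho^{-\kappa},\qquad|\partial_z\Gamma|\le C(1+\operatorname{Lip}a)\varrho^{-1-\kappa}.$$

The first bound and Schur's test settle the case $j=0$. For $j\ge1$, split $\Gamma$ by a smooth cutoff in $z-z'$ that passes from one to zero between $\varrho=2^{-j-2}$ and $\varrho=2^{-j-1}$. By Schur's test the near part contributes at most $C2^{-j(1-\kappa)}\|v\|^2$.

For the far part, $v$ has a periodic primitive of norm at most $C2^{-j}\|v\|$. Integrate by parts in $z$. The resulting kernel is bounded by $C(1+\operatorname{Lip}a)\varrho^{-1-\kappa}\mathbf 1\{\varrho\ge2^{-j-2}\}$, whose integral is at most $C(1+\operatorname{Lip}a)2^{j\kappa}$. Schur's test gives (a).

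(b) Use the Fourier representation with $|(e^{isv}-1)/(is)-v|\le C|s|^\alpha|v|^{1+\alpha}$. By (A.5), the expectation is at most $C\iint|v(z)v(z')|^{1+\alpha}\varrho^{-\kappa-2\alpha H}$. Apply Schur's test once more. ∎

**Proof of Theorem 1.** Let $B_k$, $W_k$, and $\bar u_k$ be the integrals of $e_{-k}(z)$ against $B\,dx$, $dW$, and $u\,dx$. Put

$$\hat B=\sum_k\omega_k(B_k+n^{-1/2}W_k)e_k,\qquad\tilde B=B-\hat B.$$

These are independent continuous stationary Gaussian processes, with spectra $\omega_k\lambda_k$ and $\lambda_k/(1+n\lambda_k)$.

Let $N$ be the noise in the second sum of (6). Its integrands are orthogonal to all functions of $z$ alone, so $N$ is independent of $(\hat B,\tilde B)$. With $u_0=u(0,\cdot)$ we can write

$$\hat m=\hat B+u_0+\Delta+N,\qquad\text{so that}\qquad\hat m+\tilde B=m_0+\Delta+N.$$

Here $\Delta$ is nonrandom. If $u_k(y)$ is the $k$th coefficient of $u_0(\cdot,y)$ and $u_k^*(y)=E\hat Y_k(y)$, then

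$$\Delta=\sum_k(\omega_k-1)\bar u_ke_k+\sum_{|k|<2^J}(u_k^*-u_k)e_k-\sum_{|k|\ge2^J}(u_k-\bar u_k)e_k.\tag{A.6}$$

For a fixed smooth $\chi(z)$, define $D_\chi(t)=\int\chi\{\psi_{\sigma_n}(\hat m-t)-\psi(m_0-t)\}$. We first prove that

$$\sup_t\ ED_\chi(t)^2\le C\delta_n^2.\tag{A.7}$$

Write $D_\chi(t)=D_1+D_2$, where

$$D_1=\int\chi\{\psi_{\sigma_n}(\hat m-t)-\psi(\hat m+\tilde B-t)\},\qquad D_2=\int\chi\{\psi(m_0+\Delta+N-t)-\psi(m_0-t)\}.$$

*Step 1: The unresolved part of $B$.* Let $\rho$ be the correlation function of $\tilde B$. Its Fourier coefficients form a probability vector with entries at most $1/(n\sigma_n^2)$. By convolution, the same is true of $\rho^p$ for every $p\ge1$.

Suppose that $F(z,\tilde B(z))$ is centered for each $z$, with coefficients $c_p(z)$ in the orthonormal Hermite basis. Then

$$E\Big(\int F(z,\tilde B(z))\,dz\Big)^2=\sum_{p\ge1}\iint c_p(z)c_p(z')\rho(z-z')^p\le\frac1{n\sigma_n^2}\int EF(z,\tilde B(z))^2dz.$$

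Apply this for each $y$, conditionally on $\hat m$. The variable $\hat m(z,y)$ is Gaussian with variance at least $\omega_0\lambda_0\ge\frac12$, so its density is bounded. Also $\int\{\psi(b+v)-\psi(b)\}^2db=C|v|^{2q-1}$, with $C<\infty$ because $q<\frac32$. Therefore

$$ED_1^2\le Cn^{-1}\sigma_n^{2q-3}\le C\ell^{2(H+\gamma)}.$$

*Step 2: Size of the bias.* By Jackson's inequality, an $r$-smooth function $v$ on $\mathbb T$ satisfies $\|P_jv\|\le C2^{-jr}$. By (A.6), the same bound holds for $\Delta(\cdot,y)$. Since

$$\operatorname{Lip}v\le C\sum_j2^{3j/2}\|P_jv\|\tag{A.8}$$

and $r>\frac32$, the functions $\Delta(\cdot,y)$ are uniformly Lipschitz. The usual bound on kernel bias also gives

$$\|P_j\Delta(\cdot,y)\|\le C\big[2^{-jr}\min\{1,(2^j\ell)^{1+2H}\}+h_j^r\mathbf 1\{j\le J\}+2^{-jr}\mathbf 1\{j>J\}\big].$$

The minimum is at most $(2^j\ell)^{H+\gamma}$, and $r>H$. The numbers $2^{-jγ}h_j^r$, $j\le J$, form a geometric progression from $h_0^r$ to order $2^{-J(r+\gamma)}$. Its ratio is one only if $\kappa=1/(2r+1)$. Hence

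$$\sum_{j\le J}2^{-j\gamma}h_j^r\le C\delta_n,\qquad\sup_y\sum_j2^{-j\gamma}\|P_j\Delta(\cdot,y)\|\le C\delta_n.\tag{A.9}$$

*Step 3: The term $D_2$.* It suffices to bound $D_2$ with $\psi_\sigma$ in place of $\psi$, uniformly in $\sigma$, and then let $\sigma\to0$ by Fatou's lemma. Integrating Lemma 2(a) along the segment from $a$ to $a+v$ and summing over bands gives

$$E\Big(\int\chi\{\psi_\sigma(B+a+v)-\psi_\sigma(B+a)\}dz\Big)^2\le C(1+\operatorname{Lip}a+\operatorname{Lip}v)\Big(\sum_j2^{-j\gamma}\|P_jv\|\Big)^2.\tag{A.10}$$

*Case $d=2$.* For $j\le J$, Gaussian moment bounds give

$$(E\|P_jN\|^4)^{1/4}\le C\{2^j/(nh_j)\}^{1/2}=Ch_j^r\le C2^{-jr},$$

and $P_jN=0$ for $j>J$. By (A.8), $E(\operatorname{Lip}N)^2\le C$. Apply (A.10) conditionally on $N$, with $a=u_0-t$ and $v=\Delta+N$. The Cauchy–Schwarz inequality and (A.9) give $ED_2^2\le C\delta_n^2$.

*Case $d\ge3$.* By (A.9) and (A.10), applied for each $y$, adding $\Delta$ to $m_0$ contributes at most $C\delta_n^2$ in mean square. We expand the further effect of $N$ around $B+a$, where $a=u_0+\Delta-t$.

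Put $F_k(y)=\int\chi\psi_\sigma'(B+a)e_k\,dz$. Given $B$, the linear term $\int\chi\psi_\sigma'(B+a)N$ is centered. By the white noise isometry and Young's inequality in $y$, its conditional variance is at most

$$C\sum_{j\le J}\sum_{k\in\mathcal B_j}\frac1{nh_j}\int|F_k(y)|^2dy.$$

By Lemma 2(a), this has expectation at most $C\sum_{j\le J}2^{-2j\gamma}h_j^{2r}\le C\delta_n^2$.

For the remainder, note that

$$\operatorname{var}N(z,y)\le Ch_0^{2-d}\sum_{j\le J}\frac{2^j}{nh_j}\le Ch_0^{2-d}h_J^{2r}\le Ch_0^{2r-d+1},$$

because $2r/(2r+2)\ge(2r-1)/(2r+1)$. Take $\alpha=(d-1)/(2r-d+1)$. Assumption B gives $\alpha<1$ and $\kappa+2\alpha H<1$. By Lemma 2(b), applied for each $y$ conditionally on $N$, the remainder has mean square at most $Ch_0^{(2r-d+1)(1+\alpha)}=Ch_0^{2r}$. This proves (A.7).

*Step 4: From a fixed level to the random level $\tau$.* We shift $\hat B$ in a direction that moves $\tau$ but leaves a localized error unchanged. This is a form of the stratification method of Davydov, Lifshits, and Smorodina (1998).

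Fix $M$ and $\eta$, and let $\Omega=\{m_0\in\mathcal G_M,\ S\ge\eta\}$. By (A.4), there is a finite smooth partition of unity $(\chi_i)$ with the following property: the support of $\chi_i$ lies in the interior of an arc $I_i$ so short that $S_{I_i}(\tau)\le\eta/2$ on $\Omega$. Choose smooth $\phi_i:\mathbb T\to[0,1]$ that vanishes on the support of $\chi_i$ and equals one outside $I_i$.

Fix $i$. Since $\lambda_k^2/2\le\omega_k\lambda_k\le\lambda_k$, (CM1) gives $\hat B=B^\circ+\xi\phi_i$, with $\operatorname{var}\xi$ bounded away from zero and infinity. Condition on $(B^\circ,\tilde B,N)$. The function $D_{\chi_i}(\cdot)$ does not depend on $\xi$, whereas $\tau=\tau_\xi$ is nondecreasing and 1-Lipschitz in $\xi$.

Suppose that $\Omega$ holds at $\xi$, and let $0<b<\frac12$. As $s\downarrow0$,

$$\begin{aligned}G_{m_0+s\phi_i}(\tau+bs)&\ge G_{I_i}(\tau+bs)+G_{I_i^c}(\tau+bs-s)\\&=s\{(1-b)S-S_{I_i}(\tau)\}+o(s)>0.\end{aligned}$$

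Thus $d\tau_\xi/d\xi\ge\frac12$ at almost every such $\xi$. The density of $\xi$ is bounded, so a change of variables and (A.7) give, for every nonrandom $s$,

$$E\big[D_{\chi_i}(\tau+s)^2\mathbf 1_\Omega\big]\le C\int_{-M}^MED_{\chi_i}(t+s)^2dt\le C\delta_n^2.\tag{A.11}$$

Here $C$ may depend on $M$ and $\eta$.

For fixed $\Lambda$ and large $n$, (A.4) shows that on $\Omega$,

$$G_{m_0}(\tau+\Lambda\delta_n)\le-\eta\Lambda\delta_n/2,\qquad G_{m_0}(\tau-\Lambda\delta_n)\ge\eta\Lambda\delta_n/2.$$

The function $\hat G=G_{m_0}+\sum_iD_{\chi_i}$ is decreasing. Hence $|\hat\tau-\tau|>\Lambda\delta_n$ forces $|\sum_iD_{\chi_i}|\ge\eta\Lambda\delta_n/2$ at one of these two points. By (A.11), $\Pr_u(\Omega,\ |\hat\tau-\tau|>\Lambda\delta_n)\le C/\Lambda^2$. Let $\Lambda\to\infty$ and then $M\to\infty$, using Lemma 1.

Finally, if $q>1$ and $m_0\in\mathcal G_M$, then $S\ge(q-1)(2M)^{q-2}$. So the restriction on $S$ can be dropped. ∎

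For the lower bound we use only functions $u$ that do not depend on $y$. Fix a smooth $\varphi\ge0$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\varphi(\cdot-k)=1$, so that $\varphi(0)=1$. For $1/h$ an integer, put $w=h^H$, $z_k=kh$, and $\varphi_k=\varphi((\cdot-z_k)/h)$ on $\mathbb T$.

Let $I=[0,\frac14]$ and $I'=[\frac1{16},\frac3{16}]$. Fix a smooth $\phi:\mathbb T\to[0,1]$ that vanishes on $I$ and equals one on an arc of length $\frac23$. The next lemma shows how to move $\tau$ when only approximations to $m_0$ and $\tau$ are available.

LEMMA 3. *Let $m_0=B+u_0$, where $u\in\mathcal U$ may be random but is independent of $B$. Let $V$ be a random continuous function. Suppose that, with constants independent of $h$,*

*(i) $m_0=m^\circ+\xi\phi$, where $\xi$ is centered normal with variance in $[c,C]$ and is independent of $(m^\circ,V|_I)$;*

*(ii) $E|m_0(z)-V(z_k)|\le Cw$ whenever $|z-z_k|\le h$.*

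*Then there are positive constants $c_0,c_1,C_1,C_2,M,\eta$, with $c_1\le\frac12$ and $\Pr(m_0\notin\mathcal G_M)\le c_0/4$, such that the following holds. For all small $h$ and each $a\in(0,w/2]$ there is an event $\Omega\subset\{m_0\in\mathcal G_M\}$, of probability at least $c_0$, on which:*

*(a) every $m'\in\mathcal G_M$ with $\|m'-m_0\|_\infty\le w$ has $S(m')\ge\eta$;*

*(b) whenever $|T-\tau|\le w$, the set $\mathcal K(T)=\{k:z_k\in I,\ |V(z_k)-T|\le C_1w\}$ has at most $C_2w/h$ elements, and*

$$\tau\Big(m_0+a\sum_{k\in\mathcal K(T)}\varphi_k\Big)\ge\tau+b,\qquad b=c_1aw^{q-1}.$$

**Proof.** Let $f$ be the occupation density on $I'$ of $m^\circ$, which coincides there with $m_0$. By Lemma 1 there is an $M_1$ such that, with probability at least $\frac34$, $\|m^\circ\|_\infty\le M_1$ and $f$ has $\epsilon$-Hölder constant at most $M_1$. Since $\int f=\frac18$, there is a constant $c_2>0$ such that on this event

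$$U=\{t\in[-M_1,M_1]:f\ge c_2\text{ on }[t-c_2,t+c_2]\}$$

has measure at least $c_2$.

Let $\mathcal E$ be the set of $z\in I'$ such that $|m_0(z)-V(z_k)|>(C_1-2)w$ for some $k$ with $|z-z_k|<h$. By (ii) and Markov's inequality, we can choose $C_1$ so that $|\mathcal E|\le c_2^2/8$ with probability at least $\frac34$.

Leave $c_1\le\frac12$ unspecified for now, and put

$$g(s)=\mathbf 1\{|s|\le w\}\{\psi(s+a-b)-\psi(s-b)\}\ge0.$$

Then

$$\int g=\int_{-b}^{a-b}\{\psi(w+s)-\psi(-w+s)\}\,ds\ge aw^{q-1}.$$

Define

$$Z_1(t)=\frac{\int_{\mathcal E}g(m_0(z)-t)\,dz}{\int g},\qquad Z_2(t)=\frac hw\,\#\{k:z_k\in I,\ |V(z_k)-t|\le(C_1+1)w\}.$$

We have $\int Z_1=|\mathcal E|$ and $\int Z_2\le2(C_1+1)$. Take $C_2=8(C_1+1)/c_2$. With probability at least $\frac12$, both of the preceding events occur, and then

$$U^*=\{t\in U:Z_1(t)\le c_2/2,\ Z_2(t)\le C_2\}$$

has measure at least $c_2/2$. These events and the set $U^*$ depend only on $(m^\circ,V|_I)$.

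Suppose that $\|m^\circ\|_\infty\le M_1$. At $\xi=4M_1$ we have $G_{m_0}(M_1)\ge(\frac23-\frac13)\psi(2M_1)>0$, and symmetrically at $\xi=-4M_1$. So the 1-Lipschitz map $\xi\mapsto\tau$ carries $[-4M_1,4M_1]$ onto a set containing $[-M_1,M_1]$. The density of $\xi$ is bounded below on that interval. Hence $\Pr(\tau\in U^*)\ge2c_0$, for some $c_0>0$ that does not depend on $h$, $a$, or $c_1$. Choose $M$ by Lemma 1 so that $\Pr(m_0\notin\mathcal G_M)\le c_0/4$, and put $\Omega=\{\tau\in U^*,\ m_0\in\mathcal G_M\}$.

For (a), choose $\rho\in(0,c_2]$ with $M(2\rho)^\epsilon\le c_2/4$. If $w\le\rho/4$, the set $\{|m'-\tau(m')|\le\rho\}$ contains $\{|m_0-\tau|\le\rho/2\}$, so it has measure at least $c_2\rho$. By Hölder continuity, the occupation density of $m'$ is at least $c_2/4$ within $\rho$ of $\tau(m')$. Thus $S(m')\ge\eta:=c_2\rho^{q-1}/2$.

For (b), the size bound follows from $Z_2(\tau)\le C_2$. If $z\in I'\setminus\mathcal E$ and $|m_0(z)-\tau|\le w$, every $k$ with $\varphi_k(z)>0$ belongs to $\mathcal K(T)$. So the nonnegative function $v=a\sum_{\mathcal K(T)}\varphi_k$ equals $a$ at such $z$. Using (A.4), $\tau\in U$, and $Z_1(\tau)\le c_2/2$, we obtain

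$$G_{m_0+v}(\tau+b)\ge G_{m_0}(\tau+b)+\int_{I'\setminus\mathcal E}g(m_0-\tau)\ge-C_Mb+\frac{c_2}2aw^{q-1}.$$

This is positive once $c_1<c_2/(2C_M)$, which proves (b). ∎

**Proof of Theorem 2.** Fix an estimator $\tilde\tau$. We treat the three exponents separately and take the smallest of the resulting constants.

The first two constructions share a reduction. Given $V$, $T$, and $a$, let $v=a\sum_{\mathcal K(T)}\varphi_k$ if $|\mathcal K(T)|\le C_2w/h$, and $v=0$ otherwise. Put $m'=m_0+v$. Suppose that

$$\text{the laws of }(Y,m_0)\text{ and }(Y,m')\text{ are within }c_0/4\text{ in total variation,}\tag{A.12}$$

and that $|T-\tau|\le w$ whenever $|\tilde\tau-\tau|<b/2$.

Say that a function $m^*$ is missed if $|\tilde\tau(Y)-\tau(m^*)|\ge b/2$ and $S(m^*)\ge\eta$. Let $p$ be the probability that $m_0$ is missed. By (A.12), $m'$ is missed with probability at most $p+c_0/4$, and $\Pr(m'\notin\mathcal G_M)\le c_0/2$. By Lemma 3, at least one of $m_0$ and $m'$ is missed on $\Omega\cap\{m'\in\mathcal G_M\}$. Thus $c_0/2\le2p+c_0/4$, that is,

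$$\Pr(|\tilde\tau-\tau|\ge b/2,\ S\ge\eta)\ge c_0/8.\tag{A.13}$$

*Case 1: The exponent $(2H+1-\kappa)/(4H+2)$.* Take $u=0$, $h\asymp\ell$, $V=\hat B$, and $T=\tilde\tau$. Condition (i) follows from (CM1) applied to $\hat B$. Condition (ii) follows from (A.1) and $\sigma_n\asymp w$.

Here $\hat B$ and $v$ are functions of $Y$, and $\tilde B$ is independent of $Y$. By (A.2), the squared Cameron–Martin norm of $v$ for $\tilde B$ is

$$n\|v\|^2+\|v\|_\lambda^2\le Cna^2w.$$

Take $a=c'(nw)^{-1/2}$, which is $o(w)$. For small $c'$, (CM2) applied conditionally on $Y$ gives (A.12). Hence (A.13) holds with

$$b\asymp h^{(1+H)/2+H(q-1)}\asymp\ell^{H+\gamma}.$$

*Case 2: The exponent $(2r+1-\kappa)/(4r+4)$.* Take $h\asymp n^{-1/(2r+2)}$ and

$$u_\theta(x)=c_3h^r\varphi(x_1/h)\sum_{z_k\in I}\theta_k\varphi_k(z).$$

The $\theta_k$ are independent of each other and of $(B,W)$, with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. For small $c_3$, every such $u_\theta$ lies in $\mathcal U$. Let $V=B$ and $T=\tau(B)$. Conditions (i) and (ii) follow from (CM1) and (A.1), and $|T-\tau|\le c_3h^r\le w$.

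Replacing $m_0$ by $m'$ amounts to replacing $\theta$ by $\theta+s$, where the vector $s$ depends only on $B$ and $|s|^2\le Ca^2h^{-2r}w/h$. Condition on $B$. The square root of the prior density is Lipschitz with compact support, so the squared Hellinger distance between the laws of $\theta$ and $\theta+s$ is at most $C|s|^2$. The laws of $Y$ under two parameter vectors differing by $s$ have Kullback–Leibler divergence

$$n\|u_s\|^2/2\le Cnh^{2r+2}|s|^2\le C|s|^2.$$

So the laws of $(Y,B,\theta)$ and $(Y,B,\theta+s)$ are within $C\sup|s|$ in total variation. Taking $a=c'h^r(h/w)^{1/2}$ with small $c'$ gives (A.12). Hence (A.13) holds with

$$b\asymp h^{r+(1-H)/2+H(q-1)}=h^{r+\gamma}.$$

It holds on average over $\theta$, and therefore for some $u\in\mathcal U$.

*Case 3: The exponent $r/(2r+1)$.* Compare $u=0$ with $u=c'h_0^r\varphi(x_1/h_0)$. For each $B$, the two values of $\tau$ differ by $c'h_0^r$, and both slopes equal $S(B)$. Lemma 3(a), as applied in Case 1, gives $\Pr\{S(B)\ge\eta\}\ge c_0$.

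Since $nh_0^{2r+1}=1$, the two laws of $(B,Y)$ are within $c_0/2$ in total variation for small $c'$. Under one of them, therefore, the event $\{|\tilde\tau-\tau|\ge c'h_0^r/2,\ S\ge\eta\}$ has probability at least $c_0/4$. ∎
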